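# The Price of a Narrow Block: Optimal Gradient Explosion over All Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear block scales the variance of backward signals more than that of forward signals. The quotient of the two factors is the rate at which gradients explode in a plain network. This rate is known for particular initializations. We ask how small it can be over **all** weights, for a block with Gaussian input, a white output of dimension $d$, and $kd$ hidden neurons. For ReLU and $1\le k\le2$, the minimum is exactly $1+(2-k)/(\pi-1)$ in every dimension, and the minimizer is unique up to orthogonal maps. We also find the exact minimum for leaky ReLU, GELU and softplus. For odd activations such as tanh, no finite width removes the explosion, and orthogonal weight tying is asymptotically optimal. Finally, tying caps the rate: for every matrix $W$, the block $W^\top\mathrm{ReLU}(Wx)$ has rate at most $\pi/(\pi-1)$, whereas untied blocks admit no bound.

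## 1. Introduction

Normalization keeps the forward signals of a deep plain network stable, but it does not do the same for gradients. In a wide random ReLU network with batch normalization and large batches, the gradient variance grows by about $\pi/(\pi-1)$ per layer (Yang et al., 2019; Luther and Seung, 2019).

Hu (n.d.) explains this with a forward scaling ratio $R_f$ and a backward scaling ratio $R_b$, both defined for fixed weights. He then considers two remedies, each a block that expands the dimension by a factor $k$ and projects back. The looks-linear block (Balduzzi et al., 2017) pairs every neuron with its negative. The SeqNet block ties the second weight matrix to the transpose of the first. Both work by correlating the hidden neurons, and a better choice of correlations might do more. **At a given expansion factor $k$, which weights make $R_b/R_f$ smallest?**

The problem needs a constraint, because a block can become linear by discarding dimensions. We require a white output, so that the next block receives the same covariance as this one. We then drop this requirement and bound the rate in terms of the output spectrum.

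The optimization is nonconvex, and the second layer can cancel the nonlinear parts of different neurons against each other. We limit this cancellation by writing each nonlinear component of the block as its linear component with the neurons' signs flipped. The signs are matrices rather than numbers, but they still allow a dimension count.

We obtain three results.

1. For ReLU and related activations, we find the exact minimum and all minimizers at every finite size (Theorem 3.3).
2. For odd activations, we prove a lower bound at every size and show that orthogonal tying attains it asymptotically (Theorem 3.6).
3. We prove a sharp upper bound for tied blocks with arbitrary weights (Theorem 4.1).

Proposition 4.3 carries these rates over to deep networks.

## 2. Evidence from Three Designs

### 2.1. Blocks and rates

Let $x\sim\mathcal N(0,I_n)$. A *block* is a nonconstant map
$$f(x)=M\sigma(Wx)+c,\qquad W\in\mathbb R^{D\times n},\quad M\in\mathbb R^{d\times D},$$
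where the rows $w_i$ of $W$ are unit vectors. Batch normalization with population statistics, placed before the activation, produces exactly this normalization. For ReLU it is no restriction, since row norms can be moved into $M$. As in SeqNet, there is no bias before the activation.

Put $k=D/d$. We call $f$ *white* if $\operatorname{Cov}f=I_d$, which forces $k\ge1$.

**Definition 2.1.** The *rate* of a map $f$ with Jacobian $J_f$ is
$$r(f)=\frac{\mathbb E\|J_f(x)\|_F^2}{\operatorname{tr}\operatorname{Cov}f(x)}.$$

Suppose $n=d$ and the backward signal is standard Gaussian and independent of $x$, as in Hu's Proposition 4.1. Then the numerator is $dR_b(f)$ and the denominator is $dR_f(f)$.

The activation is non-affine and locally absolutely continuous, with $\sigma$ and $\sigma'$ square integrable for the Gaussian measure and $\mathbb E\sigma'\ne0$. Absorbing a scale and a shift into $M$ and $c$, we expand it in orthonormal Hermite polynomials:
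$$\sigma(z)=z+\sum_{j\ge2}\alpha_jh_j(z),\qquad b_j=\alpha_j^2,\qquad \eta=\sum_{j\ge2}b_j,\qquad a=\sum_{j\ge2}(j-2)b_j .$$
With $\lambda_0=1/(1+\eta)$, the rate of a single neuron satisfies
$$r(\sigma)-1=\frac{\eta+a}{1+\eta}=1-(1-a)\lambda_0 .$$
We call $\sigma$ a *rectifier* if $\sigma(z)-z$ is even. After normalization, ReLU, leaky ReLU, GELU and softplus are rectifiers.

### 2.2. Three designs

Take $n=d$.

**Gaussian tying.** For $W^\top\mathrm{ReLU}(Wx)$ with Gaussian $W$, Hu's Proposition 4.1 gives the approximate rate $(k+2)/(k+2-2/\pi)$. The linear part of this block is a Wishart matrix, and the output is not white.

**Orthogonal tying.** Draw a uniformly random $D\times d$ matrix with orthonormal columns, normalize its rows to get $W$, and set $M=W^\top$. This is Hu's O-Init with normalized rows. As $d\to\infty$, its rate tends to $1+(\eta+a)/(k+\eta)$ (Appendix A.2).

**Partial looks-linear.** For a rectifier and $d\le D\le2d$, give one neuron to each of $2d-D$ coordinates and two to each of the others:
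$$f_i(x)=\begin{cases}\sqrt{\lambda_0}\,\sigma(x_i),& i\le 2d-D,\\ \tfrac12\big(\sigma(x_i)-\sigma(-x_i)\big)=x_i,& i>2d-D.\end{cases}\tag{1}$$
This block is white and has rate $1+(2-k)(r(\sigma)-1)$.

| Design | $k=1$ | $k=1.5$ | $k=1.75$ | $k=2$ |
|---|---|---|---|---|
| Gaussian tying (not white) | 1.269 | 1.222 | 1.204 | 1.189 |
| Orthogonal tying | 1.467 | 1.342 | 1.301 | 1.269 |
| Partial looks-linear | 1.467 | 1.233 | 1.117 | 1 |

Table 1: The three formulas evaluated for ReLU.

We will show that no white block beats the last row. In particular, the advantage of Gaussian tying at small $k$ depends on its distorting the covariance.

## 3. Theory of the Optimal Rate

**Proof strategy.** We first express the rate through matrices. Let $C=WW^\top$, let $\circ$ denote the entrywise product, and put
$$\Lambda=MCM^\top,\qquad E_j=MC^{\circ j}M^\top .$$
These matrices are positive semidefinite. The identities $\mathbb E\,h_j(w_i^\top x)h_{j'}(w_l^\top x)=\delta_{jj'}C_{il}^j$ and $h_j'=\sqrt j\,h_{j-1}$ give
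$$\operatorname{Cov}f=\Lambda+\sum_{j\ge2}b_jE_j,\qquad \mathbb E\,J_fJ_f^\top=\Lambda+\sum_{j\ge2}jb_jE_j.\tag{2}$$
For a white block it follows that $0\preceq\Lambda\preceq I$ and
$$d\,(r(f)-1)=\operatorname{tr}(I-\Lambda)+\sum_{j\ge3}(j-2)b_j\operatorname{tr}E_j.\tag{3}$$
We bound each $\operatorname{tr}E_j$ in terms of the spectrum of $\Lambda$, and then constrain that spectrum. The two steps combine under the following condition.

**Assumption 3.1.** The activation satisfies $\eta\le2/5$ and $a\le2/7$.

**Remark 3.2.** This holds for ReLU, leaky ReLU with slope in $(0,1)$, GELU and softplus (Appendix A.1). It also holds whenever $r(\sigma)\le9/7$, since that inequality reads $5\eta+7a\le2$. This covers tanh and SELU, whose rates are numerically $1.178$ and $1.072$ (Hu, Appendix A).

### 3.1. Rectifiers

**Theorem 3.3.** *Under Assumption 3.1, every white block, in any input dimension, satisfies*
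$$r(f)\ \ge\ 1+(2-k)_+\,\big(r(\sigma)-1\big).$$
*If $\sigma$ is a rectifier and $n=d\le D\le2d$, block (1) attains the bound. If in addition $\sigma$ is not a polynomial, every white block attaining the bound computes the function (1), up to orthogonal maps of the input and output and an additive constant.*

For ReLU the minimum is $1+(2-k)_+/(\pi-1)$. At $k=1$ it is $r(\sigma)$ for every activation satisfying the assumption. Without expansion, therefore, no white block improves on independent neurons.

The main tool is a pair of matrix inequalities. A *correlation matrix* is a real positive semidefinite matrix with unit diagonal.

**Lemma 3.4.** *Let $B$ and $C$ be $D\times D$ correlation matrices. Let $M\in\mathbb R^{d\times D}$ have rank $d$, with $s=2d-D\ge1$. Put $E=M(C\circ B)M^\top$, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Lambda=MCM^\top$.*

*(i) We have $\operatorname{tr}E\ge\sum_{i=1}^s\sqrt{\lambda_i\lambda_{s+1-i}}$.*

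*(ii) If $\Lambda+\eta E=I$ with $0<\eta\le2/5$, then $\operatorname{tr}\Lambda^p\le d-s+s(1+\eta)^{-p}$ for $p=1,2$.*

Applying Theorem 3.3 to principal components removes the whiteness requirement.

**Corollary 3.5.** *Under Assumption 3.1, let $f$ be any block, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}f$. Then*
$$r(f)\ \ge\ 1+2\big(r(\sigma)-1\big)\,\frac{\sum_{i>\lceil D/2\rceil}\gamma_i}{\sum_i\gamma_i}.$$

So a rate close to $1$ forces nearly all the output variance into $\lceil D/2\rceil$ directions.

### 3.2. When is weight tying optimal?

For a rectifier, orthogonal tying misses the minimum at every $k>1$, because $(2-k)(k+\eta)<1+\eta$. For an odd activation, a neuron and its negative are redundant, and the conclusion changes.

**Theorem 3.6.** *Let $\sigma$ be odd and satisfy Assumption 3.1. Every white block satisfies*
$$r(f)\ \ge\ 1+\frac{\eta+a}{k+\eta}.$$
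*For fixed $k$ and $n=d\to\infty$, the covariance of the orthogonally tied block is $k(k+\eta)I+o(1)$ in operator norm. Its rate tends to this bound, before or after exact whitening. Both limits hold in probability.*

Thus for tanh, Hu's tied design is asymptotically the best white block, whether its competitors are tied or not.

## 4. Tied Blocks and Deep Plain Networks

### 4.1. What tying guarantees for all weights

The Gaussian Poincaré inequality gives $r(f)\ge1$ (Chernoff, 1981). Tied blocks satisfy a reverse inequality that depends on neither dimension nor width. In this subsection the scalar functions need not be normalized.

**Theorem 4.1.** *Let $1\le\kappa\le2$. Let $g(x)=\sum_{i=1}^Du_i\,\sigma_i(u_i^\top x)$ be nonconstant, where the $u_i$ are unit vectors and each $\sigma_i$ satisfies $\mathbb E\sigma_i'\ge0$ and $r(\sigma_i)\le\kappa$. Then $r(g)\le\kappa$. In particular, for every nonzero matrix $W$,*
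$$r\big(W^\top\mathrm{ReLU}(Wx)\big)\le\frac{\pi}{\pi-1},$$
*with equality when the rows of $W$ are orthogonal.*

**Remark 4.2.** Both the tying and the threshold $2$ are needed. Untied ReLU blocks have arbitrarily large rates. So do tied blocks built from neurons of rate at most $\kappa$, for any $\kappa>2$. Appendix A.3 gives examples.

### 4.2. Stacking blocks

Inside a network, the input to a block is no longer Gaussian. The rates still multiply if each block is given a random orientation, which preserves both tying and whiteness.

**Proposition 4.3.** *Fix $L$ and $K$, and let $\sigma'$ be bounded with finitely many discontinuities. For each $d$, let $f_1,\dots,f_L:\mathbb R^d\to\mathbb R^d$ be blocks with mean zero, $R_f(f_l)=1$, and weight matrices of operator norm at most $K$. Let $F$ be the composition of the maps $x\mapsto O_l^\top f_l(O_lx)$, where the $O_l$ are independent Haar orthogonal matrices. As $d\to\infty$,*
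$$\mathbb E R_f(F)\to1,\qquad \mathbb E R_b(F)-\prod_{l=1}^Lr(f_l)\to0 .$$

For such networks built from white ReLU blocks with $k<2$, the least possible limiting gradient amplification is therefore exactly
$$\Big(1+\frac{2-k}{\pi-1}\Big)^L .$$

## 5. Related Work and Discussion

**Rates of gradient explosion.** Yang et al. (2019), Luther and Seung (2019) and Hu compute rates for specified random weights. For white inputs, $r(f)$ is the square of the nonlinearity coefficient of Philipp and Carbonell (2018). Soleymani et al. (2026) construct normalized networks with exponentially large Lipschitz constants. For arbitrary weights, the best earlier lower bound we know is the Poincaré bound $r(f)\ge1$, which gives no uniform gap.

**The expansion factor two.** Looks-linear constructions use $2d$ neurons (Balduzzi et al., 2017; Burkholz and Dubatovka, 2019). A ReLU layer needs $2d$ neurons to be injective (Puthawala et al., 2022), and Everett (2026) finds the same threshold for the rank of a branch Jacobian. Theorem 3.3 gives the exact cost in gradient growth of each missing neuron. It applies also to leaky ReLU and softplus, where neither injectivity nor rank is an obstacle.

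**Sources of the techniques.** Shevchenko et al. (2023) show that orthogonal tying is asymptotically optimal for the reconstruction error of two-layer autoencoders with odd activations. Our inequality (7) is a form of their trace bound, and the limit in Appendix A.2 parallels their construction. Theorem 3.6 needs a further spectral argument, because the rate also weighs the higher Hermite components.

Representing correlations by anticommuting matrices is due to Tsirelson (1987), and Ricard (2008) used this idea to dilate entrywise products. The case $D=d$, $\Lambda=I$ of Lemma 3.4(i) follows from the inequality $C\circ C^{-1}\succeq I$ of Fiedler (1961).

**What remains open.** For activations that are neither odd nor rectifiers, we determine the minimum only at $k=1$. Other designs can win at larger $k$ (Appendix A.3). Our results concern variance propagation from Gaussian inputs, and they make no claim about accuracy after training.

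## 6. Conclusion

We determined the least gradient explosion that a white block of given width can achieve, exactly for the common rectifiers and asymptotically for odd activations such as tanh. Rectifiers do best by making as many coordinates linear as the width allows. Odd activations do best with orthogonal weight tying. For ReLU, tying also guarantees that no choice of weights is worse than a single neuron.

## References

D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.

R. Burkholz and A. Dubatovka. Initialization of ReLUs for dynamical isometry. *NeurIPS*, 2019.

H. Chernoff. A note on an inequality involving the normal distribution. *Annals of Probability*, 1981.

K. Everett. Transforming rank: How architecture navigates the spectral pathologies of depth. arXiv:2607.14018, 2026.

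M. Fiedler. Über eine Ungleichung für positiv definite Matrizen. *Mathematische Nachrichten*, 1961.

K. Hu. Revisiting exploding gradient: A ghost that never leaves. Manuscript, n.d.

K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

G. Philipp and J. G. Carbonell. The nonlinearity coefficient: Predicting generalization in deep neural networks. arXiv:1806.00179, 2018.

M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, and M. de Hoop. Globally injective ReLU networks. *JMLR*, 2022.

É. Ricard. A Markov dilation for self-adjoint Schur multipliers. *Proceedings of the AMS*, 2008.

A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*, 2023.

A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.

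B. S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. *Journal of Soviet Mathematics*, 1987.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.

## A. Calculations for the examples

### A.1. Verification of Assumption 3.1

Write $\sigma(z)=z+e(z)$. Then $\eta=\operatorname{Var}e$ and $2\eta+a=\mathbb E\,e'^2$. We give $e$ up to an additive constant.

- **ReLU.** Here $e=|z|$, so $\eta=1-2/\pi<0.364$ and $a=4/\pi-1<0.274<2/7$.
- **Leaky ReLU with slope $\beta$.** Both numbers are multiplied by $(1-\beta)^2/(1+\beta)^2$.
- **GELU.** Here $e=z(2\Phi(z)-1)$, with $\Phi$ the normal distribution function. Gaussian integration by parts gives $\eta=\frac13+\frac{2}{\sqrt3\pi}-\frac1\pi\approx0.383$ and $2\eta+a=\frac13+\frac8{3\sqrt3\pi}\approx0.823$. Hence $a\approx0.058$.
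- **Softplus.** Here $e'=\tanh(z/2)$, so $2\eta+a\le1/4$.

### A.2. Orthogonal tying

Let $R$ be the random matrix with orthonormal columns. Each entry of $RR^\top$ is a 2-Lipschitz function of a Haar rotation, with mean $\delta_{il}/k$. By concentration and a union bound, all entries are within $o(1)$ of their means in probability. After normalizing the rows,
$$\|W^\top W-kI\|\to0,\qquad \max_{i\ne l}|C_{il}|\to0 .$$
Since $\sum_lC_{il}^2=w_i^\top W^\top Ww_i\le k+o(1)$, we get $\sum_{l\ne i}|C_{il}|^j\to0$ uniformly in $i$ and $j\ge3$. With $M=W^\top$, the following hold uniformly in $j$:

- $\|\Lambda-k^2I\|\to0$;
- $\operatorname{tr}E_j=\sum_{i,l}C_{il}^{j+1}=D(1+o(1))$ for $j\ge2$;
- $\|E_j-kI\|\to0$ for $j\ge3$.

By (2), the rate tends to $(k+2\eta+a)/(k+\eta)$. If $\sigma$ is odd, then $b_2=0$, so $\|\operatorname{Cov}f-k(k+\eta)I\|\to0$. Exact whitening then changes the rate by a factor $1+o(1)$.

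### A.3. Three counterexamples

**Untied ReLU.** Let $q$ be even, and let $w_i\in\mathbb R^2$ have angle $\pi i/q$. Consider
$$f(x)=\sum_{i=1}^{2q}(-1)^i\mathrm{ReLU}(w_i^\top x)=\sum_{i=1}^q(-1)^i|w_i^\top x|.$$
This function has kinks, so it is nonconstant. It changes sign under rotation by $\pi/q$, so its angular frequencies are odd multiples of $q$. It is therefore orthogonal to all polynomials of degree less than $q$, and $r(f)\ge q$.

**The threshold 2.** Let $j\ge3$ be odd and $\sigma=h_2+\epsilon(z+h_j)$. As $\epsilon\downarrow0$, we have $r(\sigma)\to2$. The tied block $\sigma(x)-\sigma(-x)$ has rate $(1+j)/2$.

**Mixed parity.** Take $b_2=1/10$, $b_3=1/20$, no higher terms, and $k=3/2$. Let $W$ consist of three planar vectors at angles of $120^\circ$, and let $M=W^\top$. On the row space of $M$, the matrix $C^{\circ j}$ acts as $1-(-1/2)^j$. The block is thus white up to scale, with rate $1.115$. Orthogonal tying gives $1.121$, and one antipodal pair with one orthogonal neuron gives $1.135$.

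## B. Proofs of the main results

### Proof of Lemma 3.4

**Matrix-valued signs.** Write $B_{il}=v_i^\top v_l$ with unit vectors $v_i\in\mathbb R^D$. Let $N=2^D$, and for $1\le t\le D$ define
$$\Gamma_t=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(t-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(D-t)} .$$
These matrices are symmetric, square to $I$, and anticommute. Hence $S_i=\sum_tv_{it}\Gamma_t$ satisfies $S_i^2=I$ and $\frac1N\operatorname{tr}S_iS_l=B_{il}$. Put
$$S=\operatorname{diag}(S_1,\dots,S_D),\quad \tilde M=M\otimes I_N,\quad \tilde\Lambda=\Lambda\otimes I_N,\quad \tilde E=\tilde MS(C\otimes I_N)S\tilde M^\top\succeq0 .$$
Block $(i,l)$ of $S(C\otimes I_N)S$ is $C_{il}S_iS_l$. Therefore, with $e_t$ the standard basis of $\mathbb R^N$,
$$\frac1N\sum_{t=1}^N(u\otimes e_t)^\top\tilde E\,(u\otimes e_t)=u^\top Eu\qquad(u\in\mathbb R^d).\tag{4}$$

The map $\tilde M^\top$ is injective, so its range $U$ has dimension $dN$ in $\mathbb R^{DN}$. The space $U\cap SU$ is $S$-invariant and has dimension at least $q=sN$. Choose a $q$-dimensional subspace of it spanned by eigenvectors of $S$, and let $Y\subset\mathbb R^{dN}$ be its preimage under $\tilde M^\top$.

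The relation $\tilde M^\top Ty=S\tilde M^\top y$ defines a linear map $T:Y\to Y$. Writing $Q(y)=y^\top\tilde\Lambda y$, we have
$$T^2=I,\qquad y^\top\tilde Ey=Q(Ty)\quad(y\in Y).\tag{5}$$
For any inner product on $Y$, $(T^*T)^{-1}=TT^*$. The common spectrum of $T^*T$ and $TT^*$ is therefore invariant, with multiplicity, under $\mu\mapsto1/\mu$.

**Part (i).** Use the Euclidean inner product. Let $A$ be the compression of $\tilde\Lambda$ to $Y$, with eigenvalues $\xi_1\le\dots\le\xi_q$. Let $\mu_1\ge\dots\ge\mu_q$ be the eigenvalues of $TT^*$, so that $\mu_i\mu_{q+1-i}=1$. By (4), (5) and the trace rearrangement inequality,
$$N\operatorname{tr}E=\operatorname{tr}\tilde E\ge\operatorname{tr}(ATT^*)\ge\sum_i\xi_i\mu_i=\frac12\sum_i\Big(\xi_i\mu_i+\frac{\xi_{q+1-i}}{\mu_i}\Big)\ge\sum_i\sqrt{\xi_i\xi_{q+1-i}} .$$
Interlacing gives $\xi_i\ge\lambda_{\lceil i/N\rceil}$. Since $\lceil(q+1-i)/N\rceil=s+1-\lceil i/N\rceil$, the claim follows.

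**Part (ii).** For $\epsilon>0$ put
$$H=\tilde\Lambda+\eta\tilde E+\epsilon I,\qquad X=\tilde\Lambda^{1/2}H^{-1}\tilde\Lambda^{1/2}.$$
We bound $\operatorname{tr}X^p$ from both sides.

Work in the basis $u_i\otimes e_t$, where the $u_i$ are orthonormal eigenvectors of $\Lambda$. Then $X_{it,it}=\lambda_i(H^{-1})_{it,it}\ge\lambda_i/H_{it,it}$. By (4), the average of $H_{it,it}$ over $t$ is $1+\epsilon$. Jensen's inequality gives
$$\operatorname{tr}X^p\ge\sum_{i,t}X_{it,it}^p\ge N(1+\epsilon)^{-p}\operatorname{tr}\Lambda^p .$$

The eigenvalues of $X$ are the min–max values of $Q(y)/y^\top Hy$, so they lie in $[0,1]$. Let $Q_\delta(y)=Q(y)+\delta|y|^2$, where $0<\delta\le\epsilon/(1+\eta\|T\|^2)$. By (5), on $Y$ we have
$$\frac{Q(y)}{y^\top Hy}\le\frac{Q_\delta(y)}{Q_\delta(y)+\eta Q_\delta(Ty)} .$$
By the Courant–Fischer theorem, the $q$ smallest eigenvalues of $X$ are bounded, in order, by the numbers $1/(1+\eta\mu)$. Here $\mu$ runs over the spectrum of $T^*T$ for the inner product $Q_\delta$.

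That spectrum is invariant under inversion, so consider $u=1/(1+\eta\mu)$ and $v=1/(1+\eta/\mu)$ together. Directly,
$$0<uv\le\lambda_0^2,\qquad u+v=1+(1-\eta^2)uv\le2\lambda_0 .$$
Moreover, $u^2+v^2=(1+(1-\eta^2)uv)^2-2uv$ is a convex function of $uv$. It equals $1$ at $uv=0$ and $2\lambda_0^2\ge50/49$ at $uv=\lambda_0^2$. Thus $u^p+v^p\le2\lambda_0^p$ for $p=1,2$, and
$$\operatorname{tr}X^p\le(d-s)N+sN\lambda_0^p .$$
Letting $\epsilon\to0$ finishes the proof. ∎

### Proof of Theorem 3.3

If $D\ge2d$, (3) gives $r(f)\ge1$, with equality only for affine $f$. A white affine map with $n=d$ is orthogonal up to a constant. So assume $s=2d-D\ge1$. Attainment was computed in Section 2.2.

**A scalar inequality.** For $x,y\ge0$,
$$(\sqrt x-\sqrt y)^2\le\frac5{4\lambda_0}\big[(x-\lambda_0)^2+(y-\lambda_0)^2\big],\tag{6}$$
with equality only at $x=y=\lambda_0$. To see this, let $x\ge y$. If $x\le\lambda_0$, the left side is at most $(\sqrt{\lambda_0}-\sqrt y)^2\le(y-\lambda_0)^2/\lambda_0$. If $x>\lambda_0$, apply Cauchy–Schwarz to
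$$\sqrt x-\sqrt y=\frac{x-\lambda_0}{\sqrt x+\sqrt{\lambda_0}}-\frac{y-\lambda_0}{\sqrt y+\sqrt{\lambda_0}} .$$
The squared reciprocals of the denominators sum to less than $\frac1{4\lambda_0}+\frac1{\lambda_0}$.

**The lower bound.** Whiteness implies that $M$ has rank $d$. Lemma 3.4(i) with $B=C^{\circ(j-1)}$, followed by (6), gives for every $j\ge2$
$$\operatorname{tr}E_j\ge\sum_{i\le s}\Big[\lambda_i-\frac5{4\lambda_0}(\lambda_i-\lambda_0)^2\Big].$$
Substituting in (3),
$$d(r(f)-1)\ge\sum_{i\le s}\psi(\lambda_i)+\sum_{i>s}(1-\lambda_i),\qquad \psi(x)=1-(1-a)x-\frac{5a}{4\lambda_0}(x-\lambda_0)^2 .$$
Write $\psi(x)=\psi(0)-\phi(x)$, where
$$\phi(x)=\Big(1-\frac72a\Big)x+\frac{5a}{4\lambda_0}x^2 .$$

Since $a\le2/7$, both coefficients of $\phi$ are nonnegative. Lemma 3.4(ii) with $B=\eta^{-1}\sum_{j\ge2}b_jC^{\circ(j-1)}$ therefore gives
$$\sum_i\phi(\lambda_i)\le(d-s)\phi(1)+s\phi(\lambda_0).$$
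Since $\eta\le2/5$, we have $\phi'(1)=1-a(1-\frac52\eta)\le1$. By convexity, $1-x\ge\phi(1)-\phi(x)$ on $[0,1]$. Combining these bounds,
$$d(r(f)-1)\ge s\psi(0)+(d-s)\phi(1)-\sum_i\phi(\lambda_i)\ge s\psi(\lambda_0)=s\,(r(\sigma)-1).$$

**The equality case.** Let $n=d$, and let $\sigma$ be a non-polynomial rectifier. Then $a>0$, and $b_j>0$ for infinitely many even $j$. Equality forces three things:

- $\lambda_i=\lambda_0$ for $i\le s$, by the equality case of (6);
- $\lambda_i=1$ for $i>s$, by strict convexity of $\phi$;
- $\operatorname{tr}E_j=s\lambda_0$ whenever $j\ge4$ and $b_j>0$.

Because $\sum b_jE_j=I-\Lambda$, each such $E_j$ is supported on the $\lambda_0$-eigenspace of $\Lambda$. Put $M'=\Lambda^{-1/2}M$. Then $\operatorname{tr}(M'C^{\circ j}M'^\top)=s$ for these $j$. Also $M'W$ is orthogonal, so after an orthogonal change of input we may assume $M'W=I$.

Group the neurons by the lines $\ell$ that they span. Let $m_\ell$ be the sum of the columns of $M'$ belonging to $\ell$. Letting $j\to\infty$ through the even values above gives
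$$\sum_\ell|m_\ell|^2=s .$$

Suppose $p$ lines carry neurons in both directions, and $t$ lines carry neurons in only one direction $w_\ell$. Then $2p+t\le D$. Since $W$ has rank $d$, also $p+t\ge d$, so $p\le D-d<d$.

Let $\Pi$ project onto the orthogonal complement of the two-sided lines. With sums over one-sided lines, $\Pi=M'W\Pi=\sum m_\ell(\Pi w_\ell)^\top$. Hence
$$(d-p)^2\le(\operatorname{tr}\Pi)^2\le\sum|m_\ell|^2\sum|\Pi w_\ell|^2\le st\le s(D-2p)=(d-p)^2-(D-d-p)^2 .$$
Every inequality here is thus an equality. It follows that $p=D-d$ and $t=s$, that $m_\ell=0$ on two-sided lines, and that $m_\ell=\Pi w_\ell=w_\ell$ on one-sided lines. The identity $\Pi=\sum w_\ell w_\ell^\top$, with $\|\Pi\|_F^2=s$, shows that these $s$ unit vectors are orthonormal.

With $e(z)=\sigma(z)-z$, we now have $M'\sigma(Wx)=x+\sum w_\ell\,e(w_\ell^\top x)$. Its covariance is $I+\eta\Pi$, which must equal $\Lambda^{-1}$. Therefore
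$$f(x)=(I-\Pi)x+\sqrt{\lambda_0}\sum w_\ell\,\sigma(w_\ell^\top x)+c,$$
which is (1) in another orthonormal basis. ∎

### Proof of Corollary 3.5

Let $f^{(1)},\dots,f^{(q)}$ be the principal components of positive variance, in decreasing order, rescaled to variance one. Put $\epsilon_i=\mathbb E|\nabla f^{(i)}|^2-1$. The first $m$ components form a white block with $D$ neurons, so Theorem 3.3 gives
$$\sum_{i\le m}\epsilon_i\ge(2m-D)_+(r(\sigma)-1).$$
Set $\gamma_{q+1}=0$ and sum by parts:
$$(r(f)-1)\sum_i\gamma_i=\sum_{m\le q}(\gamma_m-\gamma_{m+1})\sum_{i\le m}\epsilon_i\ge(r(\sigma)-1)\sum_i\gamma_i\big[(2i-D)_+-(2i-2-D)_+\big].$$
The bracket is nonnegative, and it equals $2$ for $i>\lceil D/2\rceil$. ∎

### Proof of Theorem 3.6

**A trace bound.** For odd $j=2l+1$ and any matrix $M$ with $D$ columns,
$$\operatorname{tr}(MC^{\circ j}M^\top)\ge\|MW\|_*^2/D,\tag{7}$$
where $\|\cdot\|_*$ is the nuclear norm.

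To prove this, choose a contraction $V$ with $\operatorname{tr}(VMW)=\|MW\|_*$, and let $m_i\in\mathbb R^n$ be the columns of $VM$. Let $X$ have rows $m_i\otimes w_i^{\otimes l}$, and let $Y$ have rows $w_i^{\otimes(l+1)}$. The left side of (7) is at least
$$\sum_{i,i'}(m_i^\top m_{i'})C_{ii'}^j=\operatorname{tr}(XX^\top YY^\top)=\|X^\top Y\|_F^2 .$$
The square matrix $X^\top Y$ has rank at most $D$ and trace $\sum_im_i^\top w_i=\|MW\|_*$. This proves (7).

**The spectrum of $\Lambda$.** Rotate the output so that $\Lambda$ is diagonal. Apply (7) to $\operatorname{diag}(\theta)M$ with $\theta_i\ge0$, and sum with weights $b_j$. Since $\sum b_jE_j=I-\Lambda$,
$$\sum_i\theta_i^2(1-\lambda_i)\ge\frac\eta D\Big(\sum_i\theta_i\sqrt{\lambda_i}\Big)^2 .$$
Taking a single nonzero $\theta_i$ shows that $\lambda_i<1$. Taking $\theta_i=\sqrt{\lambda_i}/(1-\lambda_i)$ then gives $\sum_i\lambda_i/(1-\lambda_i)\le D/\eta$.

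Let $\lambda_*=k/(k+\eta)$, and write $\langle\cdot\rangle$ for the average over $i$. The last bound says that $\langle\lambda/(1-\lambda)\rangle\le\lambda_*/(1-\lambda_*)$. We also have the identity
$$(1-\lambda_*)^2\Big(\frac\lambda{1-\lambda}-\frac{\lambda_*}{1-\lambda_*}\Big)=\lambda-\lambda_*+\frac{(\lambda-\lambda_*)^2}{1-\lambda}.$$
Averaging it gives $\langle\lambda\rangle\le\lambda_*-v$, where $v=\langle(\lambda-\lambda_*)^2\rangle$. In addition,
$$\langle\sqrt\lambda\rangle^2\ge\langle\lambda\rangle-\big\langle(\sqrt\lambda-\sqrt{\lambda_*})^2\big\rangle\ge\langle\lambda\rangle-v/\lambda_* .$$

**The rate.** By (3), (7) and these two estimates,
$$r(f)-1\ge1-\langle\lambda\rangle+\frac ak\langle\sqrt\lambda\rangle^2\ge1-\Big(1-\frac ak\Big)\lambda_*+v\Big(1-\frac ak-\frac a{k\lambda_*}\Big).$$
Since $k\ge1$, the coefficient of $v$ is at least $1-a(2+\eta)>0$. The remaining terms equal $(\eta+a)/(k+\eta)$. The claims about orthogonal tying were proved in Appendix A.2. ∎

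### Proof of Theorem 4.1

Let $\alpha_{ij}$ be the Hermite coefficients of $\sigma_i$, and let $\rho_{il}=u_i^\top u_l$. The Hermite identities behind (2) give
$$\mathbb E\|J_g\|_F^2-\kappa\operatorname{tr}\operatorname{Cov}g=\sum_{i,l}\rho_{il}^2\Big[\sum_{j\ge2}(j-\kappa)\alpha_{ij}\alpha_{lj}\rho_{il}^{j-1}-(\kappa-1)\alpha_{i1}\alpha_{l1}\Big].$$
The hypotheses say that $\alpha_{i1}\ge0$ and $\sum_{j\ge2}(j-\kappa)\alpha_{ij}^2\le(\kappa-1)\alpha_{i1}^2$. The weights $j-\kappa$ are nonnegative for $j\ge2$, and $|\rho_{il}|\le1$. By Cauchy–Schwarz, every bracket is at most zero.

For ReLU, discard zero rows and take $u_i=w_i/|w_i|$ and $\sigma_i=|w_i|^2\,\mathrm{ReLU}$. With $\kappa=\pi/(\pi-1)$, the diagonal brackets vanish. This gives equality for orthogonal rows. ∎

### Proof of Proposition 4.3

All blocks are Lipschitz uniformly in $d$. As they have mean zero, $|f_l(0)|=O(\sqrt d)$. Hence $|F(x)|=O(|x|+\sqrt d)$.

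**Forward pass.** Let the columns of $V\in\mathbb R^{d\times2}$ be the signals entering block $l$ for two independent inputs $x,x'$. We show by induction that $V^\top V/d\to I_2$ in probability. This holds for $l=1$.

Let $G=[g,g']$ be an independent standard Gaussian matrix. Then $O_lV$ has the law of $G(G^\top G)^{-1/2}(V^\top V)^{1/2}$, which differs from $G$ by $o(\sqrt d)$ in probability. Gaussian concentration gives $|f_l(g)|^2/d\to1$. The Poincaré inequality bounds $\|\operatorname{Cov}f_l\|$, so
$$\mathbb E\big(f_l(g)^\top f_l(g')\big)^2=\operatorname{tr}\big[(\operatorname{Cov}f_l)^2\big]=O(d).$$
The Lipschitz bound completes the induction. By uniform integrability,
$$\mathbb ER_f(F)=\mathbb E|F(x)-F(x')|^2/(2d)\to1 .$$

**Backward pass.** Let $u$ be the signal entering block $l$, and let $P$ be its Jacobian with respect to $x$, so $\|P\|=O(1)$. The event $u=0$ has vanishing probability and may be ignored.

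Conditional on $u$, $P$ and $O_lu$, the restriction of $O_l$ to $u^\perp$ is a uniformly random isometry onto $(O_lu)^\perp$. With $v=O_lu/|u|$, the conditional mean of $O_lPP^\top O_l^\top$ is therefore
$$\frac{\|P\|_F^2+O(1)}{d-1}(I-vv^\top)+O(1)\,vv^\top .$$
Writing $J=J_{f_l}$, we obtain
$$\mathbb E\|J(O_lu)O_lP\|_F^2=\frac1d\,\mathbb E\big[\|J(O_lu)\|_F^2\,\|P\|_F^2\big]+O(1).$$

We can write $O_lu=tg$, where $g$ is standard Gaussian and independent of $(u,P)$, and $t=|u|/|g|\to1$ in probability. Then
$$\|J(tg)-J(g)\|_F^2\le K^4\sum_{i=1}^D\big(\sigma'(tw_i^\top g)-\sigma'(w_i^\top g)\big)^2 .$$
Here $D=\|W\|_F^2\le K^2d$. For standard normal $Z$, dominated convergence gives $\mathbb E\sup_{|\tau-1|\le\delta}(\sigma'(\tau Z)-\sigma'(Z))^2\to0$ as $\delta\to0$. So the right side has mean $o(d)$, and we may replace $J(O_lu)$ by $J(g)$.

Since $g$ is independent of $P$ and $\mathbb E\|J(g)\|_F^2=d\,r(f_l)$, block $l$ multiplies $\mathbb E\|P\|_F^2/d$ by $r(f_l)$, up to an additive $o(1)$. Induction on $l$ finishes the proof. ∎
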